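\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An elementary proof of almost sure convergence for the accelerated weight histogram algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accelerated weight histogram (AWH) algorithm estimates free energy differences and Gibbs expectations from a single adaptive simulation. Its almost sure convergence was obtained by Hult and Wu through the ordinary differential equation method for stochastic approximation. This paper gives a short, self-contained proof of their theorems. The squared distance to an optimal parameter is expanded, and the noise is removed in expectation by a telescoping sum. Almost sure convergence then follows because the estimates move by $O(1/n)$ in the $n$th iteration. No differential equation, martingale convergence theorem or mixing estimate is needed. The same proof covers the algorithm without projection and does not require aperiodicity.
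\end{abstract}

\section{Introduction}

Let $\{\pi_\lambda,\lambda\in\cL\}$ be a finite family of Gibbs measures on a finite state space $\X$,
\[
 \pi_\lambda(x)=e^{-E(x,\lambda)+F(\lambda)},\qquad
 F(\lambda)=-\log\sum_{x\in\X}e^{-E(x,\lambda)},
\]
with energy $E$ and free energy $F$. When $\X$ is too large to be summed over, the differences $F(\lambda)-F(\sigma)$ and the expectations under $\pi_\lambda$ have to be estimated by simulation. The accelerated weight histogram (AWH) algorithm, see \cite{Lid12,LLH14}, does this with a Markov chain on $\X\times\cL$. A design parameter $\theta$ is adjusted during the run so that the marginal distribution on $\cL$ approaches a prescribed target.

Hult and Wu \cite{HW21} consider the algorithm with $\theta$ projected onto a bounded hyper-rectangle. Their main result, \cite[Theorem 3.3]{HW21}, is that the design parameter converges almost surely to the set of optimal values, and \cite[Theorem 4.4]{HW21} extends it to ergodic averages. They identify a limit ordinary differential equation (ODE), construct a Lyapunov function for each theorem, and apply a general result on stochastic approximation with state-dependent noise from \cite[Chapter 6]{KY03}.

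Related algorithms have been analyzed along similar lines. For the Wang-Landau algorithm, \cite{FJKLS15} establishes recurrence and then applies the general theory of \cite{AMP05}. Self-adjusted mixture sampling \cite{Tan17} and Times Square sampling \cite{TSS21}, whose updates are close to the AWH update, are also treated by stochastic approximation theory. Dai and Liu \cite{DL20} observe that the Wang-Landau algorithm is a stochastic gradient method for a convex function, and use this to study its mean square error. The AWH algorithm has the same structure after a rescaling of the coordinates. The closest general result is therefore the theorem of Atchad\'e, Fort and Moulines \cite[Theorem 4]{AFM17} on convex optimization with Markovian noise. It assumes a bounded domain and uniform geometric ergodicity, and its proof combines almost sure convergence of several noise series with a lemma of Robbins-Siegmund type.

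These proofs of almost sure convergence control the accumulated noise along almost every path. The point of the present paper is that, for the AWH algorithm, this step can be left out. A bound on the \emph{expected} noise gives
\[
 \sum_{n\ge1}\frac{\E V(\theta_n)}{n+1}<\infty,
\]
where $V(\theta_n)$ is the $\chi^2$ distance between the current marginal and the target. Since $V(\theta_n)$ changes by $O(1/n)$ in one iteration, it must tend to zero almost surely. Two short lemmas then yield both theorems of \cite{HW21}, and no result from the cited literature is used. The hyper-rectangle may be unbounded, so the non-projected algorithm, which is mentioned in \cite{HW21} as a possible extension, is included without a stability argument.

The individual devices are known. Expanding the squared distance to a solution is the standard analysis of projected gradient methods, as in \cite{AIS98,AFM17}. The use of the Poisson equation for Markovian noise is classical, see \cite{BMP90}, and see \cite{KMMW19,AL22} for its use in expectation. Deducing convergence from a weighted sum and slow variation is an idea found in \cite{DEL63,AIS98} and used in stochastic optimization in, e.g., \cite{Mai13}. The contribution here is to reduce the convergence theory of the AWH algorithm to these devices, in a form where each has a proof of a few lines.

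Section \ref{sec:alg} describes the algorithm. Section \ref{sec:free} proves the two lemmas and the convergence of the free energy estimates, and Section \ref{sec:erg} applies the same lemmas to ergodic averages. The Appendix, which is not needed for the proofs, shows by an example why $V$ is not used as a Lyapunov function.

\section{The Accelerated Weight Histogram Algorithm}\label{sec:alg}

The setting is that of \cite{HW21}, with shorter notation. For a measure $\mu$ and a function $f$ on $\X$, write $\mu f=\sum_x\mu(x)f(x)$. For each $\lambda\in\cL$, an irreducible transition matrix $q(x,y|\lambda)$ on $\X$ with invariant distribution $\pi_\lambda$ is given. Also given are a target distribution $\rho$ on $\cL$, with $\rho_{\min}\doteq\min_\lambda\rho(\lambda)>0$, and the number $N_I\ge1$ of samples per iteration.

A design parameter $\theta\in\R^{\cL}$ determines the distribution
\begin{equation}\label{eq:p}
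 p_\theta(\lambda)\doteq\frac{e^{\theta(\lambda)-F(\lambda)}}{\sum_{\sigma\in\cL}e^{\theta(\sigma)-F(\sigma)}},\qquad\lambda\in\cL.
\end{equation}
It is called optimal if $p_\theta=\rho$, that is, if it is a zero of
\[
 V(\theta)\doteq\sum_{\lambda\in\cL}\frac{(p_\theta(\lambda)-\rho(\lambda))^2}{\rho(\lambda)}.
\]
For any probability vector $p$ on $\cL$, define the mixture and the weights
\[
 \mu_p(x)\doteq\sum_{\lambda\in\cL}p(\lambda)\pi_\lambda(x)>0,\qquad
 w_p(\lambda|x)\doteq\frac{p(\lambda)\pi_\lambda(x)}{\mu_p(x)}.
\]
When $p=p_\theta$, the weights are proportional to $e^{-E(x,\lambda)+\theta(\lambda)}$, so they can be computed without knowing $F$.

\subsection{Updates of the design parameter}

Let $H\subset\R^{\cL}$ be a product of non-empty closed intervals, bounded or not. The projection $\Pi_H$ moves each coordinate to the nearest point of its interval. The initial values $X_0,\Lambda_0,\theta_0$ are arbitrary and fixed. The almost sure statements below extend to random initial values by conditioning.

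Put $p_n\doteq p_{\theta_n}$ and $B_n\doteq\{nN_I+1,\dots,(n+1)N_I\}$. Iteration $n\ge0$ runs through $t\in B_n$ and draws, conditionally on the past,
\[
 X_t\sim q(X_{t-1},\cdot\,|\Lambda_{t-1}),\qquad\text{then}\qquad
 \Lambda_t\sim w_{p_n}(\cdot\,|X_t).
\]
It then forms the weight histogram $W_n(\lambda)\doteq nN_I\rho(\lambda)+\sum_{t\in B_n}w_{p_n}(\lambda|X_t)$ and sets, with all operations taken coordinatewise,
\begin{equation}\label{eq:awh}
 \theta_{n+1}=\Pi_H\left(\theta_n-\log\frac{W_n}{(n+1)N_I\rho}\right).
\end{equation}
For bounded $H$ this is the recursion (3.1), or equivalently (3.3), of \cite{HW21}. There the term $\beta_n$ records the Taylor remainder of the logarithm, and $Z_n$ records the effect of $\Pi_H$. For $H=\R^{\cL}$ it is Algorithm 1 of \cite{HW21}.

\subsection{Adaptive ergodic averages}

For $\phi:\X\to\R$ and $\lambda\in\cL$, let
\[
 \Phi_n(\phi,\lambda)\doteq\frac1{N_I}\sum_{t\in B_n}\phi(X_t)\,w_{p_n}(\lambda|X_t).
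\]
After $N$ iterations, the expectation $\pi_\lambda\psi$ of a function $\psi$ is estimated by
\begin{equation}\label{eq:ratio}
 \frac{\sum_{n=0}^{N-1}\Phi_n(\psi,\lambda)}{\sum_{n=0}^{N-1}\Phi_n(1,\lambda)}.
\end{equation}
The mean of $\phi(\cdot)w_p(\lambda|\cdot)$ under $\mu_p$ is $p(\lambda)\,\pi_\lambda\phi$. Accordingly, the noise in iteration $n$ is defined as
\[
 \eta_n(\phi,\lambda)\doteq\Phi_n(\phi,\lambda)-p_n(\lambda)\,\pi_\lambda\phi .
\]

\section{Almost Sure Convergence of Free Energy Estimates}\label{sec:free}

Let $\eps_n\doteq1/(n+1)$. All estimates below are for $n\ge1$, and the constants in $O(\cdot)$ are non-random and independent of $n$.

The argument of the logarithm in \eqref{eq:awh} equals $1-\eps_nh_n$, where
\begin{equation}\label{eq:h}
 h_n(\lambda)\doteq1-\frac{\Phi_n(1,\lambda)}{\rho(\lambda)}
 =\frac{\rho(\lambda)-p_n(\lambda)-\eta_n(1,\lambda)}{\rho(\lambda)}.
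\end{equation}
Since $1-1/\rho_{\min}\le h_n(\lambda)\le1$ and $\eps_n\le1/2$, Taylor's formula gives
\begin{equation}\label{eq:step}
 \theta_{n+1}=\Pi_H\bigl(\theta_n+\eps_nh_n+O(n^{-2})\bigr).
\end{equation}

Call a sequence of real random variables $\{a_n\}_{n\ge1}$ \emph{slow} if each $a_n$ is a function of $X_1,\dots,X_{nN_I}$ and
\[
 a_{n+1}-a_n=O(1/n).
\]
In that case $a_1$ takes finitely many values, so $a_n=O(\log(n+1))$. By \eqref{eq:step}, and because $\theta_n\in H$, each coordinate of $\theta_n$ is slow. The partial derivatives of $p_\theta(\lambda)$ in $\theta$ are bounded by one in absolute value, so $p_n(\lambda)$ and $V(\theta_n)$ are slow as well.

\subsection{The expected noise}

The first lemma contains everything that is needed about the sampler.

\begin{lemma}\label{lem:noise}
Let $\phi:\X\to\R$ and $\lambda\in\cL$. If $\{a_n\}$ is slow, then the series $\sum_{n\ge1}\eps_n\E[a_n\eta_n(\phi,\lambda)]$ has bounded partial sums.
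\end{lemma}

\begin{proof}
For a probability vector $p$ on $\cL$, consider the transition matrix
\[
 P_p(x,y)\doteq\sum_{\sigma\in\cL}w_p(\sigma|x)\,q(x,y|\sigma).
\]
For $t\in B_n$, the conditional law of $X_{t+1}$ given $X_1,\dots,X_t$ is $P_{p_n}(X_t,\cdot)$. This includes the last $t\in B_n$, because $\Lambda_t$ is drawn before $\theta_n$ is updated. The identity $\mu_p(x)w_p(\sigma|x)=p(\sigma)\pi_\sigma(x)$ shows that $\mu_pP_p=\mu_p$. Moreover, $P_p$ is irreducible: if $p(\sigma)>0$, then $P_p(x,y)>0$ whenever $q(x,y|\sigma)>0$.

The linear map $A_pv\doteq v-P_pv+(\mu_pv)\mathbf 1$ on $\R^{\X}$ satisfies $\mu_pA_pv=\mu_pv$. If $A_pv=0$, then $\mu_pv=0$ and hence $v=P_pv$. The chain cannot leave the set where such a $v$ is maximal, so $v$ is constant, and thus zero. Therefore $A_p$ is invertible. With $f_p(x)\doteq\phi(x)w_p(\lambda|x)$, the function $u_p\doteq A_p^{-1}f_p$ has $\mu_pu_p=\mu_pf_p=p(\lambda)\,\pi_\lambda\phi$, and so it solves the Poisson equation
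\begin{equation}\label{eq:poisson}
 f_p-p(\lambda)\,\pi_\lambda\phi=u_p-P_pu_p .
\end{equation}
By Cramer's rule, $u_p(x)$ is a rational function of $p$ whose denominator does not vanish on the probability simplex. The simplex is compact and convex, so $u_p(x)$ is bounded and Lipschitz in $p$.

For $t\in B_n$, both $a_n$ and $p_n$ are functions of $X_1,\dots,X_t$. Hence \eqref{eq:poisson} gives
\[
 \E\bigl[a_n\bigl(f_{p_n}(X_t)-p_n(\lambda)\,\pi_\lambda\phi\bigr)\bigr]
 =\E\bigl[a_n\bigl(u_{p_n}(X_t)-u_{p_n}(X_{t+1})\bigr)\bigr].
\]
Put $v_n\doteq\eps_na_nu_{p_n}$ and $Y_n\doteq X_{nN_I+1}$. Multiplying by $\eps_n$ and summing, first over $t\in B_n$ and then over $n$, we obtain
\begin{align*}
 N_I\sum_{n=1}^N\eps_n\E[a_n\eta_n(\phi,\lambda)]
 &=\sum_{n=1}^N\E\bigl[v_n(Y_n)-v_n(Y_{n+1})\bigr]\\
 &=\E\Bigl[v_1(Y_1)-v_{N+1}(Y_{N+1})+\sum_{n=1}^N(v_{n+1}-v_n)(Y_{n+1})\Bigr].
\end{align*}
The three factors $\eps_n$, $a_n$, $u_{p_n}$ have sizes $O(1/n)$, $O(\log(n+1))$, $O(1)$ and increments $O(n^{-2})$, $O(1/n)$, $O(1/n)$, respectively. Thus $v_n=O(1)$ and $v_{n+1}-v_n=O(n^{-2}\log(n+1))$, uniformly on $\X$, and the last expression is bounded in $N$.
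\end{proof}

\subsection{From expectations to almost sure convergence}

The second lemma converts a one-step inequality into almost sure convergence. The error terms enter only through their means.

\begin{lemma}\label{lem:conv}
Let $\{G_n\}$ be slow and non-negative. Suppose that there are integrable random variables $D_n\ge0$ and $e_n$ with
\[
 D_{n+1}\le D_n-\eps_nG_n+e_n\quad(n\ge1),\qquad \sup_N\sum_{n=1}^N\E e_n<\infty .
\]
Then $\sum_n\eps_n\E G_n<\infty$, and $G_n\to0$ almost surely.
\end{lemma}

\begin{proof}
Taking expectations and summing gives $\sum_{n=1}^N\eps_n\E G_n\le\E D_1+\sum_{n=1}^N\E e_n$, which proves the first claim. In particular, $\sum_n\eps_nG_n<\infty$ almost surely.

Choose $C$ with $|G_{n+1}-G_n|\le C/n$, and let $0<\delta<1$. There are at least $\delta n$ integers $k$ in $[n,(1+\delta)n]$. Each satisfies $G_n\le C\delta+G_k$ and $1/n\le3\eps_k$. Averaging over these $k$ gives
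\[
 G_n\le C\delta+\frac3\delta\sum_{k\ge n}\eps_kG_k .
\]
Now let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Convergence of the design parameter}

The next theorem and its corollary contain \cite[Theorem 3.3 and Corollary 3.4]{HW21}. The optimal parameters are allowed to lie on the boundary of $H$.

\begin{theorem}\label{thm:main}
Let $\{\theta_n\}$ be defined by \eqref{eq:awh}, and suppose that the set $H_*\doteq\{\theta\in H:V(\theta)=0\}$ is non-empty. Then
\[
 \sum_{n\ge1}\eps_n\E V(\theta_n)<\infty,\qquad\text{and}\qquad V(\theta_n)\to0\quad\text{almost surely}.
\]
In particular, if $H$ is bounded, the distance from $\theta_n$ to $H_*$ tends to zero almost surely.
\end{theorem}

\begin{proof}
Fix $\theta_*\in H_*$ and put
\[
 a_n\doteq\theta_n-\theta_*,\qquad D_n\doteq\sum_{\lambda}\rho(\lambda)a_n(\lambda)^2 .
\]
Each $a_n(\lambda)$ is slow. Since $p_{\theta_*}=\rho$, formula \eqref{eq:p} shows that $a_n(\lambda)$ differs from $\log p_n(\lambda)-\log\rho(\lambda)$ by a quantity that does not depend on $\lambda$. The entries of $p_n-\rho$ sum to zero, and the logarithm has slope at least one on $(0,1]$. Therefore
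\begin{equation}\label{eq:drift}
\begin{split}
 \sum_\lambda a_n(\lambda)\bigl(p_n(\lambda)-\rho(\lambda)\bigr)
 &=\sum_\lambda\bigl(\log p_n(\lambda)-\log\rho(\lambda)\bigr)\bigl(p_n(\lambda)-\rho(\lambda)\bigr)\\
 &\ge\sum_\lambda\bigl(p_n(\lambda)-\rho(\lambda)\bigr)^2\ \ge\ \rho_{\min}V(\theta_n).
\end{split}
\end{equation}
Projection onto an interval that contains $\theta_*(\lambda)$ does not increase the distance to $\theta_*(\lambda)$. So \eqref{eq:step} gives
\[
 a_{n+1}(\lambda)^2\le a_n(\lambda)^2+2\eps_na_n(\lambda)h_n(\lambda)+O(n^{-2}\log(n+1)).
\]
Multiply by $\rho(\lambda)$, sum over $\lambda$, and use \eqref{eq:h} and \eqref{eq:drift}:
\[
 D_{n+1}\le D_n-2\rho_{\min}\eps_nV(\theta_n)
 -2\eps_n\sum_\lambda a_n(\lambda)\eta_n(1,\lambda)+O(n^{-2}\log(n+1)).
\]
Let $e_n$ be the sum of the last two terms. By Lemma \ref{lem:noise}, the partial sums of $\sum_n\E e_n$ are bounded. Lemma \ref{lem:conv} with $G_n=2\rho_{\min}V(\theta_n)$ proves both claims about $V(\theta_n)$.

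If $H$ is bounded, it is compact. On the event $V(\theta_n)\to0$, continuity of $V$ puts every limit point of $\{\theta_n\}$ in $H_*$, which gives the last claim.
\end{proof}

\begin{corollary}
Under the assumption of Theorem \ref{thm:main}, almost surely and for all $\lambda,\sigma\in\cL$,
\[
 \theta_n(\lambda)-\theta_n(\sigma)\to F(\lambda)-F(\sigma)+\log\rho(\lambda)-\log\rho(\sigma).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:p}, the left side equals $F(\lambda)-F(\sigma)+\log p_n(\lambda)-\log p_n(\sigma)$, and $V(\theta_n)\to0$ means that $p_n\to\rho$.
\end{proof}

For the non-projected algorithm, $H=\R^{\cL}$, the assumption always holds, because $F+\log\rho$ is optimal.

\section{Almost Sure Convergence of Adaptive Averages}\label{sec:erg}

Fix $\phi:\X\to\R$, $\lambda\in\cL$, $\zeta_0\in\R$ and a closed interval $J$, bounded or not. Define
\begin{equation}\label{eq:zeta}
 \zeta_{n+1}\doteq\Pi_J\bigl(\zeta_n+\eps_n(\Phi_n(\phi,\lambda)-\zeta_n)\bigr),\quad n\ge0,
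 \qquad\zeta_*\doteq\rho(\lambda)\,\pi_\lambda\phi .
\end{equation}
The pair $(\theta_n,\zeta_n)$ is the extended design parameter of \cite[Section 4]{HW21}, projected onto $H\times J$. The limit set in \cite[Theorem 4.4]{HW21} consists of the zeros in $H\times J$ of $V(\theta)+\delta(\zeta-\zeta_*)^2$, where $\delta>0$. It is non-empty exactly when $H_*\ne\emptyset$ and $\zeta_*\in J$, and it then equals $H_*\times\{\zeta_*\}$. The following two results therefore contain \cite[Theorem 4.4 and Corollary 4.5]{HW21}.

\begin{theorem}\label{thm:erg}
Suppose that $H_*\neq\emptyset$ and $\zeta_*\in J$. Then $\zeta_n\to\zeta_*$ almost surely. In particular, if $H$ is bounded, the distance from $(\theta_n,\zeta_n)$ to $H_*\times\{\zeta_*\}$ tends to zero almost surely.
\end{theorem}

\begin{proof}
Put $r_n\doteq\zeta_n-\zeta_*$, $\eta_n\doteq\eta_n(\phi,\lambda)$ and $d_n\doteq(p_n(\lambda)-\rho(\lambda))\,\pi_\lambda\phi$, so that $\Phi_n(\phi,\lambda)-\zeta_*=d_n+\eta_n$. Since $\zeta_*\in J$,
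\[
 |r_{n+1}|\le|(1-\eps_n)r_n+\eps_n(d_n+\eta_n)| .
\]
As $d_n$ and $\eta_n$ are uniformly bounded, so is $r_n$, by induction. It follows from \eqref{eq:zeta} that $r_n$ and $r_n^2$ are slow. Squaring the last display and using $2r_nd_n\le r_n^2+d_n^2$ gives
\[
 r_{n+1}^2\le r_n^2-\eps_nr_n^2+\eps_nd_n^2+2\eps_nr_n\eta_n+O(n^{-2}).
\]
Here $d_n^2\le(\pi_\lambda\phi)^2V(\theta_n)$, so $\sum_n\eps_n\E d_n^2<\infty$ by Theorem \ref{thm:main}. The partial sums of $\sum_n\eps_n\E[r_n\eta_n]$ are bounded by Lemma \ref{lem:noise}. Lemma \ref{lem:conv} with $D_n=G_n=r_n^2$ shows that $r_n\to0$ almost surely. The last claim follows from this and Theorem \ref{thm:main}.
\end{proof}

\begin{corollary}
Suppose that $H_*\ne\emptyset$. For every $\psi:\X\to\R$ and $\lambda\in\cL$, the estimate \eqref{eq:ratio} converges almost surely to $\pi_\lambda\psi$ as $N\to\infty$.
\end{corollary}

\begin{proof}
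With $J=\R$, recursion \eqref{eq:zeta} gives $\zeta_N=N^{-1}\sum_{n=0}^{N-1}\Phi_n(\phi,\lambda)$. Apply Theorem \ref{thm:erg} to $\phi=\psi$ and to $\phi=1$. After division by $N$, the numerator of \eqref{eq:ratio} tends to $\rho(\lambda)\,\pi_\lambda\psi$ and the denominator tends to $\rho(\lambda)>0$.
\end{proof}

\appendix

\section{The Role of the Projection}

The limit ODE in \cite{HW21} is $\dot\theta=\bar g(\theta)+z$, where $\bar g(\theta)=1-p_\theta/\rho$ and $z$ is the reflection at the boundary of $H$. The function $V$ is shown there to decrease along $\bar g$, with $z$ left out of the computation. Once $z$ is included, $V$ can increase, even when an optimal parameter lies in the interior of $H$.

To see this, take $\cL=\{1,2,3\}$, $\rho=(0.8,0.1,0.1)$ and $F=-\log\rho$, so that the origin is optimal. Let
\[
 H=[-5,5]^2\times[-1,5],\qquad\theta=(-1-\log48,\,-1-\log2,\,-1).
\]
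Then $p_\theta=(0.1,0.3,0.6)$, $\bar g(\theta)=(0.875,-2,-5)$ and $V(\theta)=3.5125$. The first two coordinates are interior, while the reflection cancels the drift of the third. Differentiating $V=\sum_\sigma p_\theta(\sigma)^2/\rho(\sigma)-1$ gives
\[
 \frac{\partial V(\theta)}{\partial\theta(\lambda)}=-2p_\theta(\lambda)\bigl(V(\theta)+\bar g(\theta)(\lambda)\bigr).
\]
The derivative of $V$ along the projected ODE at this point is therefore
\[
 -2\,(0.1\cdot4.3875\cdot0.875-0.3\cdot1.5125\cdot2)>1 .
\]
A proof that uses $V$ as a Lyapunov function thus needs a separate argument at the boundary. The squared distance $D_n$ in Theorem \ref{thm:main} needs none, since the projection cannot increase it.

\end{document}
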